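# CHARACTERIZATIONS OF HÖLDERIAN STABILITY OF LOCAL MINIMIZERS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local minimizers of canonically perturbed nonlinear programs around which the stationary point map is single-valued and continuous. No constraint qualification is assumed: the Mangasarian-Fromovitz condition is shown to follow. For $\mathcal C^\infty$ data, the map is Hölder continuous if and only if an integer $q$, read off from derivatives along lines through the reference point, is finite. This integer is even, and the best Hölder exponent lies in $[1/q,1/(q-1)]$. The positive exponents that occur are exactly $1$, $1/2$ and the points of the intervals $[1/(2j),1/(2j-1)]$, $j\ge2$. For $\mathcal C^4$ data, single-valuedness with an exponent above $1/3$ at a local minimizer is equivalent to the Mangasarian-Fromovitz condition together with the strong second-order sufficient condition. Dontchev and Rockafellar derived these two conditions from Lipschitz continuity.

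## 1. INTRODUCTION

Our subject is the canonically perturbed nonlinear program

$$\text{minimize } f(p,x):=g_0(w,x)+\langle v,x\rangle\ \text{ subject to } x\in C(p),\tag{1}$$

in which $p=(v,u,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^l$ and $C(p)$ consists of the points $x\in\mathbb R^n$ with

$$g_i(w,x)=u_i\quad(i\in E:=\{1,\dots,r\}),\qquad g_i(w,x)\le u_i\quad(r<i\le m).\tag{2}$$

The data $g_0,\dots,g_m$ are always of class $\mathcal C^2$; more smoothness is assumed only where stated. Let $L=g_0+\sum_{i=1}^m y_ig_i$ and $Y=\mathbb R^r\times\mathbb R_+^{m-r}$, and put

$$J(y)=E\cup\{i>r\mid y_i>0\},\qquad I(p,x)=\{i\ge 1\mid g_i(w,x)=u_i\}.$$

The Karush-Kuhn-Tucker conditions are

$$x\in C(p),\quad y\in Y,\quad J(y)\subset I(p,x),\quad v+\nabla_xL(w,x,y)=0.\tag{3}$$

The vectors $y$ satisfying (3) form the multiplier set $Y_{\rm KKT}(x,p)$. The *stationary point map* is $X_{\rm KKT}(p)=\{x\mid Y_{\rm KKT}(x,p)\ne\emptyset\}$. We fix $p_0=(v_0,u_0,w_0)$ and $x_0\in X_{\rm KKT}(p_0)$, and write $Y_0=Y_{\rm KKT}(x_0,p_0)$ and $I_0=I(p_0,x_0)$.

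The *Mangasarian-Fromovitz condition* (MFCQ) says that no nonzero $y\in Y$ with $J(y)\subset I_0$ satisfies $\sum_iy_i\nabla_xg_i(w_0,x_0)=0$. The *strong second-order sufficient condition* (SSOSC) says that, for every $y\in Y_0$,

$$\langle d,\nabla^2_{xx}L(w_0,x_0,y)d\rangle>0\quad\text{whenever } d\neq0,\ \ d\perp\nabla_xg_i(w_0,x_0)\ \ (i\in J(y)).\tag{4}$$

The map $X_{\rm KKT}$ is *locally single-valued and continuous* if there are open neighborhoods $U$ of $x_0$ and $V$ of $p_0$ and a continuous function $s$ with $X_{\rm KKT}(p)\cap U=\{s(p)\}$ for $p\in V$. If in addition $x_0$ is a local minimizer of (1) for $p_0$, we call $x_0$ a *stable minimizer*. Its *Hölder exponent* $\alpha$ is the supremum of the numbers $a\in(0,1]$ such that $s$ is Hölder continuous with exponent $a$ on some neighborhood of $p_0$. If there is no such number, we set $\alpha=0$.

Dontchev and Rockafellar [4, Theorem 3.3] proved that MFCQ and SSOSC must hold if $s$ is Lipschitz continuous and its values are local minimizers. The converse fails by an example of Robinson [17]. They also observed that continuity alone does not give SSOSC, as the minimization of $x^4+vx$ shows. Here we describe the range between continuity and Lipschitz continuity.

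In Section 2 we show that local single-valuedness and continuity already imply MFCQ. In Section 3, Theorem 3.2 characterizes, for $\mathcal C^k$ data, the stable minimizers with exponent $1/(k-1)$ with respect to $v$. Its case $k=2$ yields the theorem of [4]. Theorem 3.7 shows that for $\mathcal C^4$ data the Lipschitz hypothesis of that theorem can be weakened to an estimate $o(\|v-v_0\|^{1/3})$. The implication then becomes an equivalence, and the threshold $1/3$ is sharp. In Section 4 we prove that the Hölder exponents of stable minimizers of $\mathcal C^\infty$ programs form exactly the set

$$\Big\{0,\ \frac12,\ 1\Big\}\ \cup\ \bigcup_{j\ge2}\Big[\frac1{2j},\frac1{2j-1}\Big].\tag{5}$$

We also show that continuity implies Hölder continuity at such minimizers when the data are analytic. For polynomials of degree at most $D$, $D\ge 2$, the exponent is at least $1/D$ in every dimension.

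The closest earlier results are the following. Under MFCQ, Kojima [9] showed that SSOSC characterizes the stability of a local minimizer under all $\mathcal C^2$-small perturbations of the data. Gfrerer [5] obtained the exponent $1/2$ from MFCQ and SSOSC. Klatte and Kummer [8] characterized Lipschitz continuity of $s$ under MFCQ by a generalized derivative. Mordukhovich, Nghia and Rockafellar [13] and Benko and Rockafellar [2] allow Hölder or merely continuous dependence on the other parameters, but keep Lipschitz dependence on $v$. Zheng and Ng [19] relate Hölder dependence on $v$ to uniform growth of higher order, for general functions. The contribution here is to identify the order from the data when SSOSC fails, and to determine which exponents are possible. Further sources are credited where they are used.

One construction will recur; it extends the relaxation of constraints used in [4]. For $E\subset J\subset I_0$ and $\varepsilon>0$, let $u^{J,\varepsilon}=u_0+\varepsilon\sum_{i\notin J}e_i$, where the $e_i$ are the coordinate vectors. For $y\in Y$ with $J(y)\subset J$, define $\pi_{J,\varepsilon}(w,x,y)=(v,u,w)$ by

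$$v=-\nabla_xL(w,x,y),\qquad u_i=g_i(w,x)\ \ (i\in J),\qquad u_i=u_{0i}+\varepsilon\ \ (i\notin J).\tag{6}$$

If $(w,x)$ is close enough to $(w_0,x_0)$, depending on $\varepsilon$, then $(x,y)$ satisfies (3) for this parameter and the active set is exactly $J$.

We identify $\mathbb R^J$ with the vectors in $\mathbb R^m$ that vanish outside $J$. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2. THE MANGASARIAN-FROMOVITZ CONDITION

The first result requires neither optimality nor a modulus of continuity.

**Theorem 2.1.** *If $X_{\rm KKT}$ is locally single-valued and continuous around $(p_0,x_0)$, then MFCQ holds.*

For the proof we keep $w=w_0$ and write

$$a_i(x)=\nabla_xg_i(w_0,x),\quad A(x)y=\sum_{i=1}^my_ia_i(x),\quad b_0=-v_0-a_0(x_0),\quad Y_J=Y\cap\mathbb R^J.$$

Choose $E'\subset E$ so that the vectors $a_i(x_0)$, $i\in E'$, form a basis of the span of the $a_i(x_0)$, $i\in E$.

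**Lemma 2.2.** *Under the hypothesis of Theorem 2.1 there is $\eta>0$ with the following property. Let $E'\subset J\subset I_0$ and $x_\nu\to x_0$, and let the vectors $a_i(x_\nu)$, $i\in J$, be linearly independent for every $\nu$. If $y_\nu\in Y_J$ and $A(x_\nu)y_\nu\to b$ with $\|b-b_0\|\le\eta$, then the sequence $y_\nu$ is bounded.*

**Proof.** Choose $\eta,\varepsilon>0$ such that $(v,u^{J,\varepsilon},w_0)\in V$ whenever $E\subset J\subset I_0$ and $\|v-v_0\|\le2\eta$. For $E'\subset J\subset I_0$ we first show that

$$x_\nu\to x_0,\ \ y_\nu\in Y_J,\ \ A(x_\nu)y_\nu\to b,\ \ \|b-b_0\|\le2\eta\ \Longrightarrow\ b\in S_J:=\operatorname{span}\{a_i(x_0)\mid i\in J\}.\tag{7}$$

The parameters $p_\nu=\pi_{J\cup E,\varepsilon}(w_0,x_\nu,y_\nu)$ converge to $\bar p=(-a_0(x_0)-b,\,u^{J\cup E,\varepsilon},w_0)\in V$, and $x_\nu=s(p_\nu)$ for large $\nu$. By continuity, $x_0=s(\bar p)$. The active set at $(\bar p,x_0)$ is $J\cup E$, so (3) gives $b\in S_{J\cup E}=S_J$.

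Suppose now that the lemma fails for this $\eta$. Take a counterexample with $J$ minimal and $\|y_\nu\|\to\infty$. The vectors $a_i(x_0)$, $i\in J$, must be dependent, so $\dim S_J<|J|$. Consider the polyhedra

$$Q_\nu=\{y\in Y_J\mid A(x_\nu)(y-y_\nu)\in S_J^\perp\}.$$

We claim that $\sup_{y\in Q_\nu}\|A(x_\nu)(y-y_\nu)\|\to0$. If not, the convexity of $Q_\nu$ gives, along a subsequence, points $y_\nu'\in Q_\nu$ with $A(x_\nu)(y'_\nu-y_\nu)\to b'\in S_J^\perp$ and $0<\|b'\|\le\eta$. By (7), both $b$ and $b+b'$ lie in $S_J$, which is impossible.

Since $A(x_\nu)$ is injective on $\mathbb R^J$, the claim shows that $Q_\nu$ is bounded for large $\nu$. Let $y''_\nu$ be a vertex of $Q_\nu$ of largest norm. Then $\|y''_\nu\|\ge\|y_\nu\|$ and $A(x_\nu)y_\nu''\to b$. Within $\mathbb R^J$, the set $Q_\nu$ is defined by sign constraints and by $\dim S_J<|J|$ equations. Hence some sign constraint is active at $y''_\nu$, and along a subsequence it has a fixed index $j\in J$, $j>r$. Then $J\setminus\{j\}$ also furnishes a counterexample, contrary to minimality. □

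**Proof of Theorem 2.1.** Suppose that MFCQ fails. We first find $J$ with $E'\subset J\subset I_0$, a multiplier $y^0\in Y_0\cap Y_J$ and a nonzero $\bar y\in Y_J$ such that

$$\ker A(x_0)\cap\mathbb R^J=\mathbb R\bar y,\qquad y_i^0+\bar y_i>0\ \text{ for } i\in J,\ i>r.\tag{8}$$

If $E'=E$, then $Y_0$ is an unbounded polyhedron containing no line. It therefore has an unbounded edge $y^0+\mathbb R_+\bar y$, and we take $J=J(y^0+\bar y)$. If $E'\ne E$, let $y^0$ be a vertex of the nonempty polyhedron $\{y\in Y_0\mid y_i=0,\ i\in E\setminus E'\}$, which contains no line. The gradients indexed by $E'\cup\{i>r\mid y^0_i>0\}$ are independent. Adding one index from $E\setminus E'$ gives a set $J$ satisfying (8), with $\bar y$ supported in $E$.

Next, the vectors $a_i(x)$, $i\in J$, are dependent for all $x$ near $x_0$. Indeed, if they were independent at points $x_\nu\to x_0$, then a subsequence of

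$$y_\nu=y^0+\eta\,\bar y/\|A(x_\nu)\bar y\|$$

would contradict Lemma 2.2.

Fix $j$ with $\bar y_j\ne0$ and put $G(x)=(g_i(w_0,x))_{i\in J\setminus\{j\}}$. By (8), $G$ is a submersion at $x_0$. By the constant rank theorem, $g_j(w_0,x)=\psi(G(x))$ near $x_0$ for a $\mathcal C^1$ function $\psi$, which is a constant if $J=\{j\}$. Define $z(x)\in\mathbb R^J$ by

$$z_j(x)=\bar y_j,\qquad z_i(x)=-\bar y_j\,\partial_i\psi(G(x))\quad(i\in J\setminus\{j\}).$$

This vector spans $\ker A(x)\cap\mathbb R^J$, and it tends to $\bar y$ as $x\to x_0$.

We claim that $z(x)\in Y$ for all $x$ near $x_0$. Otherwise take $x_\nu\to x_0$ with $z(x_\nu)\notin Y$, and let $T_\nu$ be the largest $T\ge 0$ with $y^0+Tz(x_\nu)\in Y$. For large $\nu$, a component $z_i(x_\nu)$ with $i>r$ can be negative only if $\bar y_i=0$, and then $y_i^0>0$ by (8). Hence $T_\nu\to\infty$. The vectors $y_\nu=y^0+T_\nu z(x_\nu)$ thus satisfy $\|y_\nu\|\to\infty$, while $A(x_\nu)y_\nu=A(x_\nu)y^0\to b_0$. Along a subsequence there is a fixed $i>r$ with $y_{\nu i}=0$ and $z_i(x_\nu)<0$. The latter inequality makes the gradients indexed by $J\setminus\{i\}$ independent at $x_\nu$. This contradicts Lemma 2.2.

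Since $G$ is open at $x_0$, the claim implies that $\bar y_j\psi$ is nonincreasing in each variable of index $i>r$ on a box centered at $G(x_0)$. Therefore every $x$ near $x_0$ that satisfies the constraints in $J\setminus\{j\}$ for $p_0$ has

$$\bar y_j\,g_j(w_0,x)\ge\bar y_j\,u_{0j}.\tag{9}$$

For small $t>0$ this applies to $x=s(v_0,u_0-t\bar y_je_j,w_0)$. But $\bar y_j>0$ if $j>r$, so in all cases the $j$th constraint gives $\bar y_jg_j(w_0,x)\le\bar y_ju_{0j}-t\bar y_j^2$. This contradicts (9). □

Günzel and Jongen [6] derived MFCQ from strong stability in Kojima's sense, a hypothesis that involves all $\mathcal C^2$-small perturbations. Property (7) is akin to the cone-continuity property of Andreani, Martínez, Ramos and Silva [1]. Theorem 2.1 would be false for the map of local minimizers, as the single constraint $x^3=u$ shows.

We record some standard consequences of MFCQ. For (M1) and (M2), see Robinson [16], [17]. Statements (M1)–(M3) hold for $(p,x)$ in a neighborhood of $(p_0,x_0)$.

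**(M1)** MFCQ holds at feasible points, so local minimizers are stationary. The sets $Y_{\rm KKT}(x,p)$ are uniformly bounded, so $\operatorname{gph}X_{\rm KKT}$ is locally closed. A multiplier $y$ is a vertex of $Y_{\rm KKT}(x,p)$ exactly when the gradients indexed by $J(y)$ are independent. Every multiplier $y$ is a convex combination of vertices $y'$ with $J(y')\subset J(y)$.

**(M2)** The distance from $x$ to $C(p)$ is at most a constant times the largest violation of the constraints (2) at $x$.

**(M3)** Let $\mathcal B=\{J(y)\mid y\text{ is a vertex of }Y_0\}$. For each $y\in Y_{\rm KKT}(x,p)$ there is $J\in\mathcal B$ with $J\subset J(y)\subset I(p,x)\subset I_0$.

**(M4)** Let $B$ be a closed ball centered at $x_0$, and let $h(p,z,x)$ be continuous. If $x_0$ is the only minimizer of $h(p_0,z_0,\cdot)$ on $C(p_0)\cap B$, then minimizers of $h(p,z,\cdot)$ on $C(p)\cap B$ exist for $(p,z)$ near $(p_0,z_0)$. They tend to $x_0$ as $(p,z)\to(p_0,z_0)$.

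For (M3), note that multipliers $y_\nu$ at $(p_\nu,x_\nu)\to(p_0,x_0)$ have a subsequence converging to some $y\in Y_0$, and along it $J(y)\subset J(y_\nu)$ eventually. Statement (M4) follows by compactness, because (M2) gives $\operatorname{dist}(x_0,C(p))\to0$.

## 3. HÖLDER CONTINUITY OF THE STATIONARY POINT MAP

Write $\varphi_0=f(p_0,\cdot)$ and $\varphi_i=g_i(w_0,\cdot)$ for $i\ge1$.

**Definition 3.1.** *Let the data be of class $\mathcal C^k$. A vector $d\ne0$ is* $k$-flat for $J\in\mathcal B$ *if*

$$D^j\varphi_i(x_0)[d,\dots,d]=0\quad\text{for all } i\in\{0\}\cup J\text{ and } 1\le j\le k.\tag{10}$$

*It is* $k$-flat *if this holds for some $J\in\mathcal B$. For $\mathcal C^\infty$ data, the* type $q$ *of $x_0$ is the least $k\ge2$ for which no $k$-flat vector exists. If there is no such $k$, then $q=\infty$.*

Thus the absence of $k$-flat vectors means that each of finitely many systems of homogeneous equations, formed at the reference point, has only the zero solution. We combine it with the second-order necessary condition, imposed on a neighborhood:

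**(N)** For all $(p,x)$ near $(p_0,x_0)$ and all $y\in Y_{\rm KKT}(x,p)$, one has $\langle d,\nabla^2_{xx}L(w,x,y)d\rangle\ge0$ whenever $d\perp\nabla_xg_i(w,x)$ for all $i\in J(y)$.

**Theorem 3.2.** *Let the data be of class $\mathcal C^k$, $k\ge2$. The following are equivalent:*

(i) *$x_0$ is a stable minimizer, and for some $K$ and all $(v,u,w)$, $(v',u,w)$ near $p_0$,*

$$\|s(v,u,w)-s(v',u,w)\|\le K\|v-v'\|^{1/(k-1)};\tag{11}$$

(ii) *$x_0$ is a stable minimizer, and for some $c>0$ and all $(p,x)$ near $(p_0,x_0)$ with $x\in C(p)$,*

$$f(p,x)\ge f(p,s(p))+c\|x-s(p)\|^k;\tag{12}$$

(iii) *MFCQ and* (N) *hold, and there is no $k$-flat vector.*

*Under these conditions one also has, for $p,p'$ near $p_0$,*

$$\|s(p)-s(p')\|\le K\|p-p'\|^{1/k}.\tag{13}$$

The proof uses three lemmas. The first is a familiar persistence argument; compare [4, Lemma 2.5].

**Lemma 3.3.** *Let MFCQ hold and let $x_0$ be a local minimizer for $p_0$. Suppose that for $p$ near $p_0$ the set $X_{\rm KKT}(p)$ has at most one point in a fixed neighborhood of $x_0$. Then $x_0$ is a stable minimizer. Moreover, there are a closed ball $B$ centered at $x_0$ and a bounded open neighborhood $V$ of $p_0$ such that* (M1)–(M3) *hold on $V\times B$ and, for $p\in V$, the point $s(p)$ is interior to $B$, is the only stationary point in $B$, and is the only minimizer of $f(p,\cdot)$ on $C(p)\cap B$.*

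**Proof.** Take $B$ so small that the uniqueness assumption and (M1)–(M3) apply on it, and that $x_0$ is optimal for $p_0$ relative to a neighborhood of $B$. Any minimizer on $C(p_0)\cap B$ is then a local minimizer, hence stationary, hence equal to $x_0$. By (M4), minimizers on $C(p)\cap B$ exist and are interior to $B$ for $p$ near $p_0$. They are stationary, so there is exactly one, $s(p)$. The function $s$ has a relatively closed graph and takes values in the compact set $B$, so it is continuous. □

By Theorem 2.1, Lemma 3.3 applies to every stable minimizer. Whenever $x_0$ is stable, $B$ and $V$ will denote the sets it provides.

The next lemma explains why straight lines appear in Definition 3.1, although the feasible sets may be curved and nonconvex.

**Lemma 3.4.** *Let $x_0$ be a stable minimizer. There is $K$ such that the following holds for all $p$ near $p_0$. Let $x=s(p)$, $x'\in C(p)\cap B$ and $\gamma=f(p,x')-f(p,x)$. Then for each point $z$ of the segment $[x,x']$ there is $J\in\mathcal B$ with*

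$$|f(p,z)-f(p,x)|\le K\gamma,\qquad|g_i(w,z)-u_i|\le K\gamma\quad(i\in J).\tag{14}$$

**Proof.** Fix $\eta>0$ such that $(v+\xi,u,w)\in V$ for all $p$ near $p_0$ and $\|\xi\|\le\eta$. Let $z=(1-\lambda)x+\lambda x'$ and define

$$h(\xi)=\min\{f(p,a)+\langle\xi,a-z\rangle\mid a\in C(p)\cap B\}.$$

For $\|\xi\|\le\eta$ the minimizer is unique, so by Danskin's theorem $h$ is differentiable there, with gradient $s(v+\xi,u,w)-z$. Let $\xi$ maximize $h$ on the ball $\|\xi\|\le\eta$, and put $\hat z=s(v+\xi,u,w)$. Then $\hat z-z$ is an outward normal to the ball at $\xi$, possibly zero. Hence $\langle\xi,\hat z-z\rangle=\eta\|\hat z-z\|$.

Now insert $a=x$ and $a=x'$ in the definition of $h(\xi)$, and average with weights $1-\lambda$ and $\lambda$. The terms containing $\xi$ cancel, and we obtain

$$f(p,\hat z)+\eta\|\hat z-z\|=h(\xi)\le f(p,x)+\lambda\gamma.$$

Since $f(p,\hat z)\ge f(p,x)$, it follows that $\|\hat z-z\|\le\gamma/\eta$ and $0\le f(p,\hat z)-f(p,x)\le\gamma$. The point $\hat z$ is stationary for $(v+\xi,u,w)$, so by (M3) its active set contains some $J\in\mathcal B$. The Lipschitz continuity of the data on bounded sets now gives (14). □

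**Lemma 3.5.** *Let $x_0$ be a stable minimizer, $J\in\mathcal B$ and $\|d\|=1$. Put*

$$\rho(\tau)=\max_{i\in\{0\}\cup J}|\varphi_i(x_0+\tau d)-\varphi_i(x_0)|.$$

*For each small $\varepsilon>0$, the points $x(t)=s(v_0-td,u^{J,\varepsilon},w_0)$ satisfy $x(0)=x_0$, and there are $K,\tau_0>0$ with*

$$\|x(t)-x_0\|\ge\tau-K\rho(\tau)/t\quad\text{for all }t,\tau\in(0,\tau_0].\tag{15}$$

*If $k\ge2$ and $d$ is $k$-flat for $J$, then:*

(a) *for $\mathcal C^k$ data, $t^{-1/(k-1)}\|x(t)-x_0\|\to\infty$ as $t\downarrow0$;*

(b) *for $\mathcal C^{k+1}$ data, $\|x(t)-x_0\|\ge ct^{1/k}$ for some $c>0$ and all small $t>0$.*

**Proof.** The vertex of $Y_0$ that defines $J$ is still a multiplier for $x_0$ at $\bar p=(v_0,u^{J,\varepsilon},w_0)$. Hence $x(0)=x_0$, and $\varphi_0(x(t))\ge\varphi_0(x_0)$ by Lemma 3.3.

For small $\tau$, the point $x_0+\tau d$ violates the constraints for $\bar p$ by at most $\rho(\tau)$. By (M2) there is $z_\tau\in C(\bar p)\cap B$ with $\|z_\tau-x_0-\tau d\|\le K\rho(\tau)$, and therefore $\varphi_0(z_\tau)\le\varphi_0(x_0)+K\rho(\tau)$. The optimality of $x(t)$ gives

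$$t\langle d,x(t)-z_\tau\rangle\ge\varphi_0(x(t))-\varphi_0(z_\tau)\ge-K\rho(\tau).$$

Since $\langle d,z_\tau-x_0\rangle\ge\tau-K\rho(\tau)$ and we may assume $t\le1$, this proves (15).

In case (a) we have $\rho(\tau)=o(\tau^k)$; take $\tau=Nt^{1/(k-1)}$ with $N$ fixed and arbitrarily large. In case (b) we have $\rho(\tau)=O(\tau^{k+1})$; take $\tau=\theta t^{1/k}$ with $\theta>0$ fixed and small. □

**Proof of Theorem 3.2.** (i) $\Rightarrow$ (iii). MFCQ follows from Theorem 2.1, and Lemma 3.5(a) excludes $k$-flat vectors. By (M1) it suffices to verify (N) for a vertex $y$ of $Y_{\rm KKT}(x,p)$, where $p\in V$ and $x=s(p)$. Increase $u_i$ slightly for every $i\notin J(y)$. The point $x$ stays stationary, so it is a local minimizer by Lemma 3.3. Its active set is now $J(y)$, and the active gradients are independent. The classical second-order necessary condition gives the inequality in (N).

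(iii) $\Rightarrow$ (ii). We proceed in four steps. The first three show that $x_0$ is a stable minimizer.

*Step 1: a proximal map.* Choose a closed ball $B_0$ centered at $x_0$ and a compact neighborhood $V_0$ of $p_0$ such that (M1)–(M3) and (N) hold on $V_0\times B_0$. If $y\in Y_{\rm KKT}(x,p)$ and $x'\in C(p)$, then

$$f(p,x')\ge L(w,x',y)+\langle v,x'\rangle-\langle y,u\rangle.$$

At $x'=x$ equality holds and the right side has zero gradient. Since the multipliers are bounded, Taylor's formula gives $\Lambda>0$ such that

$$f(p,x')\ge f(p,x)-\tfrac\Lambda4\|x'-x\|^2\quad\text{for } p\in V_0,\ x\in X_{\rm KKT}(p)\cap B_0,\ x'\in C(p)\cap B_0.\tag{16}$$

Define

$$\Phi_p(z)=\min\{f(p,x)+\tfrac\Lambda2\|x-z\|^2\mid x\in C(p)\cap B_0\}.\tag{17}$$

For $(p,z)=(p_0,x_0)$ the only minimizer is $x_0$, by (16). By (M4) there are a neighborhood $V_1\subset V_0$ of $p_0$ and an open ball $U_1\subset B_0$ centered at $x_0$ such that, for $(p,z)\in V_1\times U_1$, minimizers $x$ in (17) exist, are interior to $B_0$, and satisfy

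$$\tilde p:=(v+\Lambda(x-z),u,w)\in V_0.$$

By MFCQ, such a minimizer belongs to $X_{\rm KKT}(\tilde p)$.

Let $x,x'$ be minimizers for $z,z'\in U_1$ and the same $p\in V_1$. Adding the two corresponding instances of (16) gives

$$\langle z'-z,x'-x\rangle\ge\tfrac12\|x'-x\|^2.$$

Hence the minimizer $P_p(z)$ is unique and Lipschitz continuous in $z$. By Danskin's theorem, $\nabla \Phi_p(z)=\Lambda(z-P_p(z))$.

*Step 2: $\Phi_p$ is convex on $U_1$.* Let $[z,z+h]\subset U_1$ and $x(\tau)=P_p(z+\tau h)$ for $\tau\in[0,1]$. For each $\tau$ choose a vertex multiplier $y(\tau)$ for the corresponding $\tilde p$, so that

$$v+\Lambda(x(\tau)-z-\tau h)+\nabla_xL(w,x(\tau),y(\tau))=0.\tag{18}$$

The finitely many sets $\{\tau\mid J(y(\tau))=J\}$ partition $[0,1]$, and each has at most countably many isolated points. So for almost every $\tau$ the derivative $\dot x$ exists and there are $\tau_\nu\to\tau$, $\tau_\nu\ne\tau$, with $J(y(\tau_\nu))=J(y(\tau))=:J$. Write $x,y$ and $x_\nu,y_\nu$ for the values at $\tau$ and $\tau_\nu$.

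The constraints in $J$ are active at $x$ and at $x_\nu$, so $\dot x\perp\nabla_xg_i(w,x)$ for $i\in J$. These gradients are independent, so (18) gives $y_\nu\to y$. Subtracting two instances of (18), we get

$$\Lambda\big(x_\nu-x-(\tau_\nu-\tau)h\big)+\nabla_xL(w,x_\nu,y_\nu)-\nabla_xL(w,x,y_\nu)+\sum_{i\in J}(y_{\nu i}-y_i)\nabla_xg_i(w,x)=0.$$

Taking the inner product with $\dot x$ removes the last sum. Dividing by $\tau_\nu-\tau$ and passing to the limit, we find

$$\Lambda\big(\|\dot x\|^2-\langle h,\dot x\rangle\big)+\langle\dot x,\nabla_{xx}^2L(w,x,y)\dot x\rangle=0.$$

By (N), $\|\dot x\|\le\|h\|$. Thus $P_p$ is nonexpansive, $\nabla \Phi_p$ is monotone, and $\Phi_p$ is convex on $U_1$.

*Step 3: optimality and uniqueness.* Let $p\in V_1$. By (16) and Step 1, a point $x\in U_1$ is stationary for $p$ exactly when $P_p(x)=x$. By Step 2, this means that $x$ minimizes $\Phi_p$ on $U_1$. At such points $\Phi_p=f(p,\cdot)$, while $\Phi_p\le f(p,\cdot)$ on all of $C(p)\cap U_1$. Therefore $X_{\rm KKT}(p)\cap U_1$ is convex and consists of minimizers of $f(p,\cdot)$ on $C(p)\cap U_1$. In particular, $x_0$ is a local minimizer.

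Suppose that for some $p_\nu\to p_0$ there are two distinct stationary points, both tending to $x_0$. The segment between them consists of stationary points, and $f(p_\nu,\cdot)$ is constant on it. By (M3) it is covered by the finitely many closed sets

$$\{x\mid g_i(w_\nu,x)=u_{\nu i},\ i\in J\},\qquad J\in\mathcal B.$$

One of these sets contains a nondegenerate subsegment. Along that subsegment, the derivatives of orders $1,\dots,k$ of $f(p_\nu,\cdot)$ and of $g_i(w_\nu,\cdot)$, $i\in J$, vanish. Pass to a subsequence on which $J$ is fixed and the unit directions of the segments converge. The limit is $k$-flat, contrary to (iii). Hence Lemma 3.3 applies, and $x_0$ is a stable minimizer.

*Step 4: growth.* If (12) fails, there are $p_\nu\to p_0$ and $x'_\nu\in C(p_\nu)$ with $x_\nu'\to x_0$ such that, for $x_\nu=s(p_\nu)$,

$$\delta_\nu:=\|x'_\nu-x_\nu\|>0,\qquad f(p_\nu,x'_\nu)-f(p_\nu,x_\nu)=o(\delta_\nu^k).$$

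Here $\delta_\nu\to0$, and we may assume that $d_\nu=(x'_\nu-x_\nu)/\delta_\nu\to d$.

Fix $k|\mathcal B|+1$ distinct numbers $\lambda\in[0,1]$, and apply Lemma 3.4 at the points $x_\nu+\lambda\delta_\nu d_\nu$. At least $k+1$ of these numbers, say $\lambda_0,\dots,\lambda_k$, receive the same set $J$. After passing to a subsequence, neither they nor $J$ depend on $\nu$. Let $\chi_\nu(\tau)$ be one of the functions

$$f(p_\nu,x_\nu+\tau d_\nu)-f(p_\nu,x_\nu),\qquad g_i(w_\nu,x_\nu+\tau d_\nu)-u_{\nu i}\quad(i\in J).$$

By (14), Taylor's formula and the continuity of the $k$th derivatives,

$$\sum_{j=0}^k\frac{\chi_\nu^{(j)}(0)\,\delta_\nu^j}{j!}\,\lambda^j=o(\delta_\nu^k)\qquad\text{for }\lambda=\lambda_0,\dots,\lambda_k.$$

The Vandermonde matrix of this system is fixed and invertible. Hence $\chi_\nu^{(j)}(0)=o(\delta_\nu^{k-j})$, which tends to zero for every $j\le k$. In the limit $d$ satisfies (10), contrary to (iii).

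(ii) $\Rightarrow$ (i). Let $x=s(v,u,w)$ and $x'=s(v',u,w)$. Adding two instances of (12) gives $2c\|x-x'\|^k\le\|v-v'\|\,\|x-x'\|$, which implies (11).

It remains to prove (13). Let $t=\|p-p'\|\le1$. By (M2) there are $z\in C(p)$ and $z'\in C(p')$ with $\|z-s(p')\|\le Kt$ and $\|z'-s(p)\|\le Kt$. Then

$$f(p,z)\le f(p',s(p'))+Kt\le f(p',z')+Kt\le f(p,s(p))+2Kt.$$

By (12), $\|z-s(p)\|\le Kt^{1/k}$, and (13) follows. □

Equivalences of the kind (i) $\Leftrightarrow$ (ii) are known in abstract settings; see [13] for $k=2$ and [19] for tilt perturbations. The substance of the theorem is condition (iii). Steps 1 and 2 adapt an envelope technique from the theory of tilt stability and variational convexity; see Poliquin and Rockafellar [14] and Khanh, Mordukhovich and Phat [7]. The latter paper also gives a nonstrict neighborhood condition for optimality akin to (N).

For a single convex function, measuring degeneracy by contact with lines is classical in harmonic analysis, and so is the evenness of the order of contact; see Bruna, Nagel and Wainger [3] and Schulz [18]. In our setting, evenness comes from the freedom to move the multiplier.

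**Lemma 3.6.** *Let $x_0$ be a stable minimizer.*

(a) *If $k\ge3$ is odd and the data are of class $\mathcal C^k$, then every $(k-1)$-flat vector is $k$-flat.*

(b) *SSOSC holds if and only if there is no $2$-flat vector.*

**Proof.** Let $k\ge2$ and let the data be of class $\mathcal C^k$. Let $y^0$ be a vertex of $Y_0$, and let $d$ be $(k-1)$-flat for $J=J(y^0)$. Put

$$c_i=D^k\varphi_i(x_0)[d,\dots,d],\qquad H(y)=c_0+\sum_{i\in J}y_ic_i.$$

The gradients indexed by $J$ are independent. So for small $\tau$ of either sign there are points $z_\tau=x_0+\tau d+O(|\tau|^k)$ with $\varphi_i(z_\tau)=u_{0i}$ for $i\in J$.

For small $\varepsilon$ and all $y\in\mathbb R^J$ near $y^0$, the parameter $p=\pi_{J,\varepsilon}(w_0,x_0,y)$ lies in $V$ and $s(p)=x_0$. Also $z_\tau\in C(p)\cap B$ for small $\tau$. The function $\ell=L(w_0,\cdot,y)+\langle v,\cdot\rangle$ has $\nabla\ell(x_0)=0$, so $\ell(z_\tau)=\ell(x_0+\tau d)+O(|\tau|^{k+1})$. Therefore

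$$0\le f(p,z_\tau)-f(p,x_0)=\ell(z_\tau)-\ell(x_0)=H(y)\frac{\tau^k}{k!}+o(|\tau|^k).$$

If $k$ is odd, the affine function $H$ must vanish on a neighborhood of $y^0$ in $\mathbb R^J$. Then $c_i=0$ for all $i\in\{0\}\cup J$, which proves (a).

Now let $k=2$. Every nonzero $d$ orthogonal to the gradients indexed by $J$ is $1$-flat for $J$, because $\nabla\varphi_0(x_0)$ lies in their span. We have shown that $H\ge0$ near $y^0$. If $H(y^0)=0$, then $H\equiv0$, and $d$ is $2$-flat. Thus, in the absence of $2$-flat vectors, (4) holds at every vertex of $Y_0$, and by (M1) on all of $Y_0$. Conversely, a $2$-flat vector plainly violates (4). □

Theorem 3.2 with $k=2$ and Lemma 3.6(b) contain Theorem 3.3 of [4]. With two more derivatives, a much weaker hypothesis suffices.

**Theorem 3.7.** *Let the data be of class $\mathcal C^4$. The following are equivalent:*

(i) *$x_0$ is a stable minimizer, and for each fixed $u$ near $u_0$ with $s(v_0,u,w_0)=x_0$,*

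$$\|s(v,u,w_0)-x_0\|=o(\|v-v_0\|^{1/3})\quad\text{as }v\to v_0;$$

(ii) *MFCQ and SSOSC hold;*

(iii) *$x_0$ is a stable minimizer, and near $p_0$ the function $s$ is Hölder continuous with exponent $1/2$ and Lipschitz continuous in $v$, uniformly in $(u,w)$.*

**Proof.** Assume (i). Theorem 2.1 gives MFCQ. If SSOSC failed, Lemma 3.6 would provide a $2$-flat vector, and that vector would be $3$-flat. Lemma 3.5(b) with $k=3$ would then contradict (i).

Assume (ii). There is clearly no $2$-flat vector. If (N) failed along a sequence, a subsequence of the multipliers $y_\nu$ and of the offending unit vectors would converge to some $y\in Y_0$ and $d$. Since $J(y)\subset J(y_\nu)$ eventually, this pair would violate (4). So (N) holds, and Theorem 3.2 with $k=2$ gives (iii).

The implication (iii) $\Rightarrow$ (i) is immediate. □

The implication (ii) $\Rightarrow$ (iii) is known [5], [9], [13]; the new one is (i) $\Rightarrow$ (ii). The objective $x^4+vx$ shows that $o$ cannot be replaced by $O$. The objective $|x|^{5/2}+vx$, for which $\alpha=2/3$, shows that some smoothness beyond $\mathcal C^2$ is needed.

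## 4. THE HÖLDER EXPONENT

Throughout this section the data are of class $\mathcal C^\infty$, and $q$ is the type of $x_0$.

**Theorem 4.1.** *The following are equivalent:*

(i) *$x_0$ is a stable minimizer with $\alpha>0$;*

(ii) *MFCQ and* (N) *hold, and $q<\infty$.*

*In this case $q$ is even, and (11)–(13) hold with $k=q$. If $q>2$, the exponent $1/(q-1)$ in (11) cannot be increased. In particular,*

$$\frac1q\le\alpha\le\frac1{q-1}.\tag{19}$$

**Proof.** If $\alpha>0$, then (11) holds for some large $k$, and Theorem 3.2 gives (ii). Conversely, under (ii) Theorem 3.2 applies with $k=q$. If $q>2$, there is a $(q-1)$-flat vector, and it is not $q$-flat. By Lemma 3.6(a), $q$ is even. Lemma 3.5(b) with $k=q-1$ shows that no larger exponent is possible in (11), because $u^{J,\varepsilon}$ can be taken arbitrarily close to $u_0$. □

**Corollary 4.2.** *Let $x_0$ be a stable minimizer.*

(a) *If the functions $g_i(w_0,\cdot)$, $0\le i\le m$, are analytic near $x_0$, then $\alpha>0$.*

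(b) *If they are polynomials of degree at most $D$, where $D\ge2$, then $q\le2\lfloor D/2\rfloor$, and $s$ is Hölder continuous near $p_0$ with exponent $1/(2\lfloor D/2\rfloor)$. For $D\le3$, SSOSC holds.*

**Proof.** No pair $(J,d)$ in Lemma 3.5 can have $\rho(\tau)=0$ for all small $\tau$, since (15) would then contradict the continuity of $s$.

If $q=\infty$, the pairs $(J,d)$ with $\|d\|=1$ and $d$ $k$-flat for $J$ form nonempty compact sets that decrease with $k$. In the analytic case, a common element has $\rho=0$ near $0$. Hence $q<\infty$ in (a). In the polynomial case, every $D$-flat vector has $\rho\equiv0$, so $q\le D$.

MFCQ and (N) hold at every stable minimizer, since their derivation in the proof of Theorem 3.2 did not use (11). The assertions now follow from Theorem 4.1 and Lemma 3.6(b). □

Thus, for data of degree at most three in $x$, stable minimizers are characterized by MFCQ and SSOSC. The example $x^4+vx$ has the least degree for which this characterization fails.

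Explicit exponents for polynomial problems were given by Li, Mordukhovich, Nghia and Pham [11]. They require no uniqueness of solutions, but they deteriorate with the dimension. For a single convex polynomial, an error bound whose exponent depends only on the degree is due to Li [10].

To locate $\alpha$ within (19), we use the following weakening of the constant rank condition.

**(R)** If $J\subset I_0$ contains a member of $\mathcal B$, and the vectors $\nabla_xg_i(w,x)$, $i\in J$, are dependent at $(w_0,x_0)$, then they are dependent at all nearby $(w,x)$.

**Theorem 4.3.** *Let $x_0$ be a stable minimizer of finite type $q$.*

(a) *If* (R) *holds, then $s$ is Hölder continuous near $p_0$ with exponent $\alpha=1/(q-1)$.*

(b) *If* (R) *fails, then for every neighborhood $V'$ of $p_0$ there is $c>0$ such that, for each small $t>0$, some $p,p'\in V'$ satisfy $\|p-p'\|=t$ and $\|s(p)-s(p')\|\ge c\sqrt t$.*

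*In particular, if $q=2$, then $\alpha=1$ when* (R) *holds and $\alpha=1/2$ otherwise.*

**Proof.** As just noted, MFCQ and (N) hold, so Theorem 4.1 applies.

(a) Let $\mathcal J$ be the family of sets $J$ with $E\subset J\subset I_0$ whose gradients are independent at $(w_0,x_0)$. Fix $\varepsilon>0$ so small that all the points $(v_0,u^{J,\varepsilon},w_0)$ lie in an open subset of $V$ on which (11) holds with $k=q$. Then take a sufficiently small closed ball $W$ centered at $p_0$. For $J\in\mathcal J$, put

$$W_J=\{p\in W\mid J(y)\subset J\subset I(p,s(p))\text{ for some }y\in Y_{\rm KKT}(s(p),p)\}.$$

These sets are closed, by (M1) and the continuity of $s$. They cover $W$, because (M3) and (R) give $J(y)\in\mathcal J$ for every vertex multiplier $y$.

Let $p,p'\in W_J$ and $t=\|p-p'\|\le1$. Let $y'$ be a multiplier for $p'$ as in the definition of $W_J$. For $i\in J$ we have $|g_i(w,s(p'))-u_i|\le Kt$. By the independence of the gradients and the implicit function theorem, there is $z$ with

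$$g_i(w,z)=u_i\quad(i\in J),\qquad\|z-s(p')\|\le Kt.$$

Put $(\tilde v,\tilde u,w)=\pi_{J,\varepsilon}(w,z,y')$. Since the multipliers are bounded, $\|\tilde v-v\|\le Kt$. Moreover $z=s(\tilde v,\tilde u,w)$ and $s(p)=s(v,\tilde u,w)$. By (11),

$$\|s(p)-s(p')\|\le Kt^{1/(q-1)}.\tag{20}$$

For arbitrary $p,p'\in W$, move along the segment $[p,p']$ as follows. From the current point, jump to the farthest point of the segment that lies in a common set $W_J$ with it. The cover is finite and closed, so each jump makes progress, and no set is used twice. Thus $p'$ is reached in at most $|\mathcal J|$ jumps. Summing (20) over them proves (a).

(b) Let $J$ violate (R), and let $y^0$ be a vertex of $Y_0$ with $J(y^0)\subset J$. Define

$$\sigma(w,x)=\min\Big\{\Big\|\sum_{i\in J}\zeta_i\nabla_xg_i(w,x)\Big\|\ \Big|\ \zeta\in\mathbb R^J,\ \|\zeta\|=1\Big\}.$$

This continuous function vanishes at $(w_0,x_0)$, but not identically near it. So it takes every sufficiently small positive value in any given ball centered there.

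Put $y^*=y^0+\varepsilon\sum_{i\in J}e_i$, with $\varepsilon>0$ so small that $p^*=\pi_{J,\varepsilon}(w_0,x_0,y^*)$ is interior to $V\cap V'$. For parameters $p$ near $p^*$, the constraints outside $J$ are inactive at $s(p)$.

Given a small $t>0$, choose $(w,x)$ with $\sigma(w,x)=\sqrt t$ in a fixed, sufficiently small ball around $(w_0,x_0)$. Let $\zeta$ attain the minimum defining $\sigma(w,x)$. Set

$$p=(v,u,w)=\pi_{J,\varepsilon}(w,x,y^*),\qquad p'=(v,u+t\zeta,w).$$

Both parameters are near $p^*$, and $s(p)=x$. Let $x'=s(p')$ and $\delta=\|x'-x\|$.

If all constraints in $J$ are active at $x'$, Taylor's formula gives

$$t=\sum_{i\in J}\zeta_i\big(g_i(w,x')-g_i(w,x)\big)\le\sqrt t\,\delta+K\delta^2.$$

Otherwise a multiplier $y'\in\mathbb R^J$ for $(p',x')$ has $y'_i=0$ for some $i\in J$, $i>r$, so that $\|y'-y^*\|\ge\varepsilon$. Since $\nabla_xL(w,x,y^*)=-v=\nabla_xL(w,x',y')$, we get

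$$\varepsilon\sqrt t\le\|\nabla_xL(w,x,y')-\nabla_xL(w,x,y^*)\|=\|\nabla_xL(w,x,y')-\nabla_xL(w,x',y')\|\le K\delta.$$

In both cases $\delta\ge c\sqrt t$. The last assertion of the theorem follows from (a), (b) and (19). □

For $q=2$ and under the full constant rank condition, part (a) is the theorem of Liu [12] and of Ralph and Dempe [15]. The decomposition by independent index sets is taken from their work.

When $q\ge4$ and (R) fails, the dichotomy found for $q=2$ disappears: every value in (19) occurs.

**Example 4.4.** Let $q\ge2$ be even, and let $\max\{2,q-1\}\le\beta\le q$. For $w\in\mathbb R$ put $\theta(w)=\exp(-1/w^2)$, with $\theta(0)=0$. The functions $a_1=\theta^{q-1}$ and $a_2=\theta^{\beta/2}$ are of class $\mathcal C^\infty$. Consider (1) with $p_0=0$, $x_0=0\in\mathbb R^3$, two inequality constraints, and

$$g_0=\frac{x_1^q}q+\frac{x_2^2}2+x_3,\qquad g_1=-x_3,\qquad g_2=a_1(w)x_1+a_2(w)x_2-x_3.$$

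*Then $x_0$ is a stable minimizer of type $q$, and $\alpha=1/\beta$.*

**Proof.** MFCQ holds, and (N) holds by convexity. We have $\mathcal B=\{\{1\},\{2\}\}$, and (10) shows that the type is $q$. So Theorem 4.1 applies. Conditions (3) give

$$x_1^{q-1}+v_1+y_2a_1=0,\qquad x_2+v_2+y_2a_2=0,\qquad y_1+y_2=1+v_3,$$

$$x_3=\max\{-u_1,\ a_1x_1+a_2x_2-u_2\}.$$

Take $v=0$, $u_1=0$ and a small $w\neq0$. For $u_2=0$ the solution is $0$. For $u_2=-\theta^q-\theta^\beta$ it is $(-\theta,-\theta^{\beta/2},0)$, with $y=(0,1)$. The two parameters differ by at most $2\theta^\beta$, and the solutions differ by at least $\theta$. Hence $\alpha\le1/\beta$.

For the opposite inequality, by (11) it suffices to compare parameters $p,p'$ near $0$ with $v=v'$. Let $t=\|p-p'\|$, and let $\Delta$ denote the value for $p'$ minus the value for $p$. By symmetry we may assume that $\mu:=\Delta y_2\in[0,2]$. With $\theta,a_1,a_2$ evaluated at $w$,

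$$\Delta(x_1^{q-1})=-\mu a_1+O(t),\qquad\Delta x_2=-\mu a_2+O(t).\tag{21}$$

We claim that

$$\mu a_1=O(t^{(q-1)/\beta}),\qquad\mu a_2=O(\sqrt t).\tag{22}$$

This is trivial if $\mu=0$. If $\mu>0$, then $y_1>0$ and $y_2'>0$. So the quantity $a_1x_1+a_2x_2+u_1-u_2$ is nonpositive for $p$, and its counterpart for $p'$ is nonnegative. Thus $a_1\Delta x_1+a_2\Delta x_2\ge-Kt$, and (21) gives

$$\mu a_2^2\le a_1\Delta x_1+Kt.\tag{23}$$

If $\Delta x_1\le0$, then (23) gives $\mu\theta^\beta=\mu a_2^2=O(t)$. Since $\mu\le2$ and $\beta\ge q-1$, both $(\mu a_1)^{\beta/(q-1)}$ and $(\mu a_2)^2$ are $O(\mu\theta^\beta)$, and (22) follows. If $\Delta x_1>0$, the first relation in (21) gives $\mu a_1=O(t)$. Multiplying (23) by $\mu$ then gives $(\mu a_2)^2=O(t)$. This proves (22).

As $q-1$ is odd, $|\Delta x_1|^{q-1}\le2^{q-2}|\Delta(x_1^{q-1})|$. By (21), (22) and $\beta\ge\max\{2,q-1\}$, both $\Delta x_1$ and $\Delta x_2$ are $O(t^{1/\beta})$. The formula for $x_3$ gives the same bound for $\Delta x_3$. □

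**Theorem 4.5.** *A number is the Hölder exponent of a stable minimizer of some problem (1) with $\mathcal C^\infty$ data if and only if it belongs to the set (5).*

**Proof.** Let $\alpha>0$. By Theorem 4.1 the type is finite and even. If $q=2$, then $\alpha\in\{1/2,1\}$ by Theorem 4.3. If $q=2j\ge4$, then (19) places $\alpha$ in $[1/(2j),1/(2j-1)]$.

Conversely, Example 4.4 realizes $1/2$ and every point of these intervals. The unconstrained objectives $x^2+vx$ and $\exp(-1/x^2)+vx$, at $x_0=0$ and $v_0=0$, realize $1$ and $0$. □

For fixed $q$, all the problems in Example 4.4 have the same Taylor series at $(w_0,x_0)$. So the derivatives at the reference point determine the interval (19), but in general they cannot determine the position of $\alpha$ in it. This parallels the finding of Klatte and Kummer [8] that derivatives up to a fixed order do not decide Lipschitz stability. The case $\beta=q$ also shows that the exponent in Corollary 4.2(b) is sharp.

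Finally, local optimality cannot be omitted from these results. Take $g_0=x_1x_2-\frac23x_2^3$ and the single constraint $x_1-x_2^2\le u$, with $p_0=0$ and $x_0=0$. This point is stationary but is not a local minimizer. System (3) has the unique solution

$$y=\sqrt{\max\{0,\ v_1^2-v_2-u\}},\qquad x_2=-y-v_1,\qquad x_1=-2v_1x_2-v_2.$$

The constraint gradient never vanishes, so (R) holds. Yet the best exponent is $1/2$, whereas at a stable minimizer satisfying (R) every positive Hölder exponent is the reciprocal of an odd integer.

## References

[1] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* **26** (2016), 96–110.

[2] M. Benko, R. T. Rockafellar, Variational sufficiency and solution stability in optimization, preprint, arXiv:2602.18796, 2026.

[3] J. Bruna, A. Nagel, S. Wainger, Convex hypersurfaces and Fourier transforms, *Ann. of Math.* **127** (1988), 333–365.

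[4] A. L. Dontchev, R. T. Rockafellar, Characterizations of Lipschitzian stability in nonlinear programming, in *Mathematical Programming with Data Perturbations*, A. V. Fiacco (ed.), Marcel Dekker, 1998, 65–82.

[5] H. Gfrerer, Hölder continuity of solutions of perturbed optimization problems under Mangasarian-Fromovitz constraint qualification, in *Parametric Optimization and Related Topics*, J. Guddat et al. (eds.), Akademie-Verlag, 1987, 113–124.

[6] H. Günzel, H. Th. Jongen, Strong stability implies Mangasarian-Fromovitz constraint qualification, *Optimization* **55** (2006), 605–610.

[7] P. D. Khanh, B. S. Mordukhovich, V. T. Phat, Variational convexity of functions and variational sufficiency in optimization, *SIAM J. Optim.* **33** (2023), 1121–1158.

[8] D. Klatte, B. Kummer, Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities, *SIAM J. Optim.* **16** (2005), 96–119.

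[9] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points*, S. M. Robinson (ed.), Academic Press, 1980, 93–138.

[10] G. Li, On the asymptotically well behaved functions and global error bound for convex polynomials, *SIAM J. Optim.* **20** (2010), 1923–1943.

[11] G. Li, B. S. Mordukhovich, T. T. A. Nghia, T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Math. Programming* **168** (2018), 313–346.

[12] J. Liu, Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections, *SIAM J. Control Optim.* **33** (1995), 1040–1060.

[13] B. S. Mordukhovich, T. T. A. Nghia, R. T. Rockafellar, Full stability in finite-dimensional optimization, *Math. Oper. Res.* **40** (2015), 226–252.

[14] R. A. Poliquin, R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.* **8** (1998), 287–299.

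[15] D. Ralph, S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Programming* **70** (1995), 159–172.

[16] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13** (1976), 497–513.

[17] S. M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, *Math. Programming Study* **19** (1982), 200–221.

[18] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana Univ. Math. J.* **40** (1991), 1267–1275.

[19] X. Y. Zheng, K. F. Ng, Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials, *SIAM J. Optim.* **25** (2015), 416–438.
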